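# Faster quantum algorithm for exact marginal pairs in fixed dimension

Claude

*Autonomous unpublished manuscript*

The penalty graph of marginal Fisher analysis (MFA) joins the closest pairs of samples from different classes. Finding one such pair is the bichromatic closest pair (BCP) problem. For $N$ points in fixed dimension $d$, Grover search takes time about $N$, and classical geometric divide and conquer takes time about $N^{2h/(h+1)}$, where $h=\lceil d/2\rceil$. We show that the two savings can be combined with a loss of only $O(1/d^2)$ in the exponent. Assuming $O(\log N)$-bit coordinates and read–write quantum random access memory, our bounded-error algorithm finds an exact closest pair in time $O(N^{\tau_h+\delta})$ for any $\delta>0$, where $\tau_h<1-1/(h+3)$. The best previous quantum exponent known to us is $1-1/(2d)$. For $d=3$ and $d=4$, the exponent drops from $5/6$ and $7/8$ to $0.7735$. Under the same assumptions, for fixed numbers of classes and marginal pairs, the exact penalty graph is obtained within the same bound. The method also lowers the quantum exponent of Hopcroft's problem from $5/6$ to $0.7735$. We do not prove optimality for $d\ge3$.

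**Keywords:** quantum algorithm, marginal Fisher analysis, bichromatic closest pair, graph construction, geometric divide and conquer

## 1. Introduction

Many quantum machine learning algorithms obtain their speedup by applying Grover search[1,2] to an exhaustive comparison of samples. Good classical algorithms avoid most of these comparisons by using the geometry of the data. A basic question is whether a quantum algorithm can use the geometry as well and still keep its quadratic advantage.

Marginal Fisher analysis (MFA)[3] gives a clear instance of this question. It measures the separation of classes through a penalty graph, whose edges are the closest pairs of samples with different labels. Li et al.[4] construct this graph by a quantum minimum search over all such pairs. Their method works in any dimension, uses approximate distances, and takes time roughly linear in the number of samples $N$. They identify faster neighbor search as a way to improve quantum MFA.

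Finding one marginal pair is the bichromatic closest pair (BCP) problem. In fixed dimension $d$, Agarwal et al.[5] solve it classically in time $O(N^{2h/(h+1)+\delta})$. Here and below, $h=\lceil d/2\rceil$ for this problem, and $\delta>0$ is arbitrary. A near-linear classical algorithm has recently been reported for $d=3$,[6] while superconstant dimension requires nearly quadratic time under the strong exponential time hypothesis.[7]

On the quantum side, Aaronson et al.[8] solved the monochromatic and approximate versions in fixed dimension in time $\tilde O(N^{2/3})$. For exact BCP they obtained $O(N^{1-1/(2d)+\delta})$, leaving a gap to their $\Omega(N^{2/3})$ lower bound. The square root of the classical bound has exponent about $1-2/d$, so their algorithm keeps about a quarter of the geometric saving. They also showed that polylogarithmic dimension requires time $N^{1-o(1)}$ under the quantum strong exponential time hypothesis. Some restriction on the dimension is therefore to be expected.

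In this paper, we recover asymptotically all of the geometric saving. For fixed $d$, with $O(\log N)$-bit coordinates and read–write quantum random access memory (QRAM), we solve exact BCP in time $O(N^{\tau_h+\delta})$, where

$$\tau_h=1-\frac{2}{h+4+\sqrt{h^2+4h-4}},\qquad \frac{h}{h+1}<\tau_h<\frac{h+2}{h+3}. \tag{1}$$

Thus the quantum time in dimension $d$ is below the square root of the bound of Ref. [5] in dimension $d+4$. No assumption is made on the distribution of the points. The result follows from a general theorem on divide-and-conquer searches for a pair. That theorem also improves the $\tilde O(N^{5/6})$ bound of Andrejevs et al.[9] for Hopcroft's problem of detecting a point–line incidence. Within MFA, we treat only the penalty graph.

The obstacle is the cost of forming subproblems. Writing down a subproblem with $s$ points takes time $s$, which is already the cost of Grover search over all of its pairs. We therefore form only a coherent random sample of each subproblem. One sample, called the pool, is prepared at the root and thinned as the search descends. At a suitable depth it serves as the initial state of a quantum walk over the original input. The walk returns the pool undisturbed, so the same pool can be used throughout the search. The checking step of the walk is a recursive call, and Eq. (1) is the fixed point of this recursion.

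Several ingredients are known. The geometric decomposition is Clarkson's sampling method,[10] and the walk follows Refs. [11,12]. Sharing the setup of an inner walk among the iterations of an outer search is an idea of Jeffery et al.[13] Recursive Grover search over geometric subproblems appears in Ref. [14], and geometric data structures inside walks appear in Refs. [8,9,15]. Our contribution is the descent of a reusable pool through a tree that is never built in full, together with the recursion that this permits.

Section 2 gives the model and the tools. Section 3 describes the algorithm and its applications, and Section 4 derives the running times. Section 5 concludes. The supporting lemmas are proved in the appendices.

## 2. Preliminaries

### 2.1. Marginal pairs and classical divide and conquer

Consider $N$ labeled samples in $\mathbb R^d$ with $n_{\rm c}$ classes. For each class $c$, MFA selects a set $\mathcal P_{k_2}(c)$ of $k_2$ closest pairs having exactly one member in $c$, with ties broken arbitrarily. The union of these sets is the edge set of the penalty graph.

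Color class $c$ red and all other samples blue. We represent each sample by a *record*, consisting of an index in $[N]$, a color, a number $\alpha$ and a vector $p\in\mathbb Q^d$. All numerators and denominators have $O(\log N)$ bits. For a red record $r$ and a blue record $b$, let

$$\phi(r,b)=\alpha_r+\alpha_b+p_r\cdot p_b. \tag{2}$$

This is the squared distance if a red point $x$ is represented by $(\|x\|^2,-2x)$ and a blue point $x$ by $(\|x\|^2,x)$.

More generally, fix a relation between red and blue records that can be tested in polylogarithmic time. A related pair is called a *match*. The notation $\tilde O$ hides powers of $\log N$.

**Definition 1 (splitter)** Let $h\ge1$ be an integer. A splitter of order $h$ is a deterministic classical algorithm that takes an integer $2\le q\le N$ and a set $Z$ of records. It outputs $\sigma=\tilde O(q^{2h})$ predicates on records, called *tests*, with the following properties.

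- (S1) Each test accepts $O(|Z|/q^{h+1}+1)$ records of $Z$.
- (S2) If a set $P\supseteq Z$ contains a match, then some test accepts both members of some match in $P$.
- (S3) All but $\mathrm{poly}(q,\log N)$ records of $Z$ pass at most $\mu_0=\tilde O(q^{h-1})$ tests.

Its running time is $(|Z|+1)\,\mathrm{poly}(q,\log N)$. Each test has description length and evaluation time $\mathrm{poly}(q,\log N)$.

Applying a splitter recursively to the whole input gives the classical exponent $2h/(h+1)$. The next lemma is proved in Appendix A.

**Lemma 1 (geometric splitters)** For fixed $d$ and any threshold $\rho$, the relation $\phi\le\rho$ has a splitter of order $\lceil d/2\rceil$. The relation $\phi=0$ has a splitter of order $d+1$.

### 2.2. Quantum search

**Definition 2 (computational model)** The input is an array of $n\le N$ cells. Each cell is blank or holds a record, and the records have distinct indices. Cells can be read in superposition. The algorithm has $\mathrm{poly}(N)$ memory qubits, initially zero. Time counts input reads, one- and two-qubit gates, and QRAM gates that swap a work qubit with the memory qubit at a superposed address.

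Such gates are also used in Refs. [8,9,11]. We call a quantity *negligible* if it is $N^{-\omega(1)}$.

**Definition 3 (clean computation)** A circuit computes a bit $f$ *cleanly* on a state $|\psi\rangle$ if, for $y\in\{0,1\}$, it maps $|\psi\rangle|y\rangle|0\rangle$ to within negligible distance of $|\psi\rangle|y\oplus f\rangle|0\rangle$.

A bounded-error algorithm that only reads its input can be made clean. We run it coherently $O(\log^2N)$ times, copy the majority, and reverse the computation. Our algorithms make polynomially many subroutine calls, so negligible errors remain negligible in total.

**Lemma 2 (quantum search[1,16])** Suppose that a circuit of time $C$ computes $f_i$ cleanly on $|i\rangle|\psi\rangle$ for every $i\in[L]$, where $L\le\mathrm{poly}(N)$. Then $\bigvee_i f_i$ can be computed cleanly on $|\psi\rangle$ in time $\tilde O(\sqrt L\,C)$.

Indeed, the circuit returns $|\psi\rangle$, so it acts as an ordinary oracle for $f$. We also need a form of quantum walk search[11,12] that restores its initial state. A proof is included in Appendix B.

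**Lemma 3 (search with a reusable pool)** Let $\ell$ be a power of two, and let $m,\ell,1/\epsilon\le\mathrm{poly}(N)$. For $a\in[\ell]^m$, let $D(a)=D_0+\sum_{t=1}^mD_t(a_t)$ be the contents of an array of counters. Suppose that, given $t$ and $a_t$, the term $D_t(a_t)$ can be added or subtracted reversibly in time $U$.

Let $\chi(a)$ be a bit computed cleanly on $|a\rangle|D(a)\rangle$ in time $C$. Suppose that, for uniform $a$, the probability of $\chi(a)=1$ is either zero or at least $\epsilon$. Then the bit distinguishing these two cases can be computed cleanly on

$$|\Omega\rangle=\ell^{-m/2}\sum_{a\in[\ell]^m}|a\rangle|D(a)\rangle \tag{3}$$

in time $\tilde O\big(\epsilon^{-1/2}(\sqrt m\,U+C)\big)$.

## 3. Quantum algorithm

### 3.1. Quantum search for a match

Our main result is the following.

**Theorem 1 (quantum divide and conquer for pairs)** Suppose that a relation has a splitter of order $h$. In the model of Definition 2, for every $\delta>0$, a bounded-error quantum algorithm decides whether an array of length $n\le N$ contains a match in time $O(n^{\tau_h}N^\delta)$.

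We describe one *round*, which turns a bounded-error algorithm $\mathcal A$ for this problem into another one. Section 4 starts from Grover search and applies a constant number of rounds.

Fix a small constant $\eta>0$ and let $q=\lceil N^\eta\rceil$. The round has integer parameters $1\le m\le n$ and $K_1,K_2\ge0$. We put

$$K=K_1+K_2,\qquad \beta=q^{(h+1)K_1},\qquad\gamma=q^{(h+1)K_2},\qquad m_j=m/q^{(h+1)j}, \tag{4}$$

and require $\beta\gamma\le m$. Hence $K\le1/\eta$ is bounded by a constant. We write $A\lesssim B$ if $A=\tilde O(q^{c}B)$ for a constant $c$ independent of $\eta$. The hidden power of $\log N$ may depend on $\eta$.

Pad the array with blanks and cut it into $m$ blocks of length $\ell=O(n/m)$, where $\ell$ is a power of two. A vector $a\in[\ell]^m$ *picks* one cell from each block. We first search for a match inside a single block, in time $\tilde O(\sqrt m\,\ell)$. From now on, assume that there is none.

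**Stage 1: Defining the search tree**

(i) Defining the nodes

Choose a uniformly random cell from each block, and let $Z$ be the set of records obtained. This classical sample stays fixed during the round.

It determines a $\sigma$-ary tree of depth $K$. Each node $v$ has a set of records $P_v$, and the root has all records. At a nonleaf node $v$, apply the splitter to $Z\cap P_v$, adding tests that reject everything if there are fewer than $\sigma$. The child with label $i$ receives the records of $P_v$ that pass test $i$.

The tree has $\mathrm{poly}(N)$ nodes. The algorithm stores neither the whole tree nor the sets $P_v$.

(ii) Grouping the children

At each level we partition the labels $[\sigma]$ into groups. At the first $K_1$ levels, the groups are singletons. At the last $K_2$ levels, there are $q^{h-1}$ groups, given by one uniformly random map $[\sigma]\to[q^{h-1}]$ chosen independently of $Z$.

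A *branch* $g=(g_1,\ldots,g_j)$ chooses one group at each of the first $j$ levels. A node of depth at most $j$ is *active* for $g$ if every label on its path lies in the chosen group. A branch therefore follows a single path down to depth $K_1$, and then follows many paths at once.

A record may belong to many active nodes, which would make updates slow. We prevent this with a threshold $\mu=\tilde O(1)$. Every record *reaches* the root. Suppose that a record reaches an active node $v$ of depth $i<j$. If it passes more than $\mu$ of the tests of $v$ in group $g_{i+1}$, it is *stopped* at $v$. Otherwise, it reaches those active children whose tests it passes. Each record thus reaches $\tilde O(1)$ nodes, and these nodes do not depend on $a$.

**Lemma 4 (sizes of subproblems)** There are $\mu=\tilde O(1)$, $S_j\lesssim m_j$ and $S_*\lesssim1$ such that the following hold with probability $1-o(1)$ over $Z$ and the grouping.

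(a) Every random group has $\tilde O(q^{h+1})$ labels. Every node $v$ of depth $j$ satisfies $|Z\cap P_v|\le S_j$.

(b) All but a negligible fraction of $a\in[\ell]^m$ are *typical*. This means that, for every branch and every active node $v$ of depth $j$, at most $S_j-2$ picked records reach $v$, and at most $S_*-2$ are stopped there.

The proof is in Appendix C. We assume that these conclusions hold. All loops have the fixed lengths given by these bounds, so a failure affects only the error probability.

**Stage 2: Carrying the pool down a branch**

(i) Storing the pool

For a branch $g$ of length $j$, let $D_g(a)$ store the following for each active node $v$:

- the set of blocks whose sample record belongs to $Z\cap P_v$;
- the set of blocks whose record picked by $a$ reaches $v$;
- if $v$ has depth less than $j$, the tests of $v$ and the set of blocks whose picked record is stopped at $v$.

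A subset of $[m]$ is stored by recording, at fixed addresses, the number of its elements in each dyadic interval. Insertion, deletion and selection of the $i$th element take time $\tilde O(1)$. The representation depends only on the set. The empty set is represented by zeros and needs no initialization.

The *pool* for branch $g$ is the state

$$|\Omega_g\rangle=\ell^{-m/2}\sum_a|a\rangle|D_g(a)\rangle. \tag{5}$$

The branch itself is held in a separate control register. For the empty branch, the pool is prepared in time $\tilde O(m)$.

The tests and sample sets do not depend on $a$. Each picked record adds one to $\tilde O(1)$ counters, which are found by following that record through the stored tests. Hence $D_g(a)$ has the form required in Lemma 3, with $U\lesssim1$ for every $a$.

(ii) Extending a branch

To append a group $g'$ to a branch $g$ of length $j$, we loop over the active nodes $v$ of depth $j$. We run the splitter on $Z\cap P_v$ and store its tests. We then distribute $Z\cap P_v$ among the new active children. Finally, we take the first $S_j$ picked records that reach $v$, and enter each one either in the stopped set or in the sets of the children it reaches.

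Each step reads existing data and adds to new counters, so it can be performed reversibly without leaving garbage. For typical $a$, the result is $D_{gg'}(a)$. The extension therefore maps $|\Omega_g\rangle$ to $|\Omega_{gg'}\rangle$ with negligible error. We will apply it and its inverse only to these pool states, and never inside the walk.

**Stage 3: Searching the branches**

(i) Testing a complete branch

For a branch $g$ of length $K$, let $f(g)=1$ if both members of some match reach a common active node $v$, and either $v$ is a leaf or one member is stopped at $v$. Otherwise, let $f(g)=0$.

The array contains a match exactly when $f(g)=1$ for some $g$. One direction is immediate. For the other, repeated use of (S2) gives a leaf $v$ such that $P_v$ contains a match. Choose the branch that makes this leaf active. Both members pass every test on its path, so they descend together until they reach the leaf or one of them is stopped.

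To compute $f(g)$, let $\chi_g(a)=1$ if either of the following holds.

- (C1) At some active leaf, the first $S_K$ picked records that reach it contain a match.
- (C2) At some active node of depth $j<K$, one of the first $S_*$ picked records stopped there matches one of the first $S_j$ picked records that reach it.

We decide (C1) by quantum search over the active leaves. At each leaf we run a clean version of $\mathcal A$, supplying its input array by the selection operation and padding with blanks. We decide (C2) by quantum search over a node and two records, separately at each depth. Both computations are clean for every $a$.

If $f(g)=0$, then $\chi_g(a)=0$ for every $a$. If $f(g)=1$, fix a witnessing match. Its members lie in different blocks, so both are picked with probability $\ell^{-2}$. Conditioning on this event amounts to overwriting two coordinates of a uniform $a$. If the original $a$ is typical, all counts remain within $S_j$ and $S_*$. Consequently,

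$$f(g)=1\quad\Longrightarrow\quad\Pr_a[\chi_g(a)=1]\ge\frac1{2\ell^2}. \tag{6}$$

Lemma 3 now computes $f(g)$ cleanly on $|\Omega_g\rangle$.

(ii) Testing a partial branch

For a shorter branch, define $f(g)=\bigvee_{g'}f(gg')$. Given $g'$, we extend the pool, compute $f(gg')$ cleanly, and reverse the extension. This restores $|\Omega_g\rangle$ for every $g'$. Lemma 2 therefore computes $f(g)$ cleanly on $|\Omega_g\rangle$.

By induction, we obtain $f$ for the empty branch, which is the required answer. This proves the correctness of one round.

### 3.2. Quantum construction of the penalty graph

**Theorem 2 (exact marginal pairs)** Fix $d$ and $\delta>0$, and let $\tau=\tau_{\lceil d/2\rceil}$. In the model of Definition 2, the $k$ closest red–blue pairs among $N$ points with $O(\log N)$-bit coordinates can be found with bounded error in time

$$O\big(k^{1-\tau/2}N^{\tau+\delta}\big). \tag{7}$$

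The exact MFA penalty graph can be listed in time $O(n_{\rm c}k_2^{1-\tau/2}N^{\tau+\delta})$.

We give the procedure here and its cost in Section 4. All decision calls are amplified to negligible error.

(i) Finding one pair

The values of $\phi$ have magnitude $N^{O(1)}$, and distinct values differ by at least $N^{-O(1)}$. Using Lemma 1 and Theorem 1, binary search finds a threshold for which the matches are exactly the closest pairs. We then identify the red member of one such pair, and next its blue member, by repeatedly blanking half of the candidates. This uses $O(\log N)$ decision calls.

(ii) Listing $k$ pairs

Pad $N$ to a power of two and regard pairs as cells of $[N]\times[N]$. We keep a partition of the unreported cells into dyadic squares. Each square is stored in a priority queue with its closest red–blue pair, if it has one. Initially there is one square.

We repeatedly report the closest stored pair. The rest of its square splits into three dyadic squares of each smaller side length, and we apply step (i) to these squares. The pairs are thus reported in nondecreasing order of distance. Running this procedure once for each class gives the penalty graph.

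### 3.3. Other geometric problems

**Corollary 1** In the same model, with $O(\log N)$-bit inputs, a farthest pair or a bichromatic pair of maximum inner product in fixed dimension $d$ can be found in time $O(N^{\tau_{\lceil d/2\rceil}+\delta})$. An incidence between $N$ points and $N$ nonvertical lines in the plane can be detected in time $O(N^{0.7735})$.

**Proof** The first two problems minimize a function of the form (2), so step (i) above applies. For the farthest pair, we use a red and a blue copy of each point. A point $(x,y)$ lies on the line with slope $s$ and intercept $t$ when $t-y+sx=0$. This is the relation $\phi=0$ with one-dimensional vectors $p$. It has a splitter of order $2$, and $\tau_2<0.7735$. ∎

## 4. Complexity analysis

(i) Complexity of one round

Let $T(s)$ bound the time of $\mathcal A$ on arrays of length $s$. There are $\tilde O(q^{2hj})$ branches of length $j\le K_1$. There are $\tilde O(G^2)$ complete branches, where

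$$G=q^{hK_1+(h-1)K_2/2}=\beta^{h/(h+1)}\gamma^{(h-1)/(2h+2)}. \tag{8}$$

The searches are nested to constant depth. By Lemma 2, the number of calls at a level is therefore the square root of the number of branches there, up to logarithmic factors.

At depth $j<K_1$, one node is active, and an extension costs $\lesssim m_j$. All extensions from that depth cost

$$\lesssim q^{hj}m_j=m/q^j\le m. \tag{9}$$

At depth $j\ge K_1$, there are $\tilde O(q^{(h+1)(j-K_1)})$ active nodes. An extension costs $\lesssim m/\beta$ and is performed $\lesssim G$ times.

A complete branch has $\tilde O(\gamma)$ active leaves. Thus (C1) costs $\tilde O(\sqrt\gamma\,T(S))$, where

$$S=\min(S_K,m)\lesssim m/(\beta\gamma).$$

At each depth, (C2) searches $\lesssim m$ triples and costs $\lesssim\sqrt m$. Combining these bounds with Eq. (6) and Lemma 3, the new algorithm takes time

$$T'(n)\lesssim m+G\left[\frac m\beta+\frac nm\Big(\sqrt m+\sqrt\gamma\,T(S)\Big)\right]. \tag{10}$$

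This bound includes the initial search inside blocks.

(ii) Iterating the rounds

For $0\le w\le1/2$, let $H(w)$ be the following statement: for every $\delta>0$, arrays of every length $n\le N$ can be decided in time $O(n^{1/(1+w)}N^\delta)$. Grover search over all pairs gives $H(0)$.

Assume $H(w)$, and take $\mathcal A$ with $T(s)=O(s^{1/(1+w)}N^{\delta/2})$. Set

$$y=\frac{1-w}{h-w},\qquad x=\frac{(h-1)y}{2},\qquad w'=\frac12-x=\frac{1+(h-2)w}{2(h-w)}. \tag{11}$$

Direct calculation gives

$$1-x-y=\frac{(h-1)(1+w)}{2(h-w)}\ge0,\qquad \frac y2+\frac{1-x-y}{1+w}=\frac12. \tag{12}$$

Choose $m=\lceil n^{1/(1+w')}\rceil$. Let $\beta$ and $\gamma$ be the largest powers of $q^{h+1}$ not exceeding $m^x$ and $m^y$, respectively. The first part of Eq. (12) ensures $\beta\gamma\le m$.

Equation (8) gives $G\le m^x\lesssim\beta$. The second part of Eq. (12) gives $\sqrt\gamma\,T(S)\lesssim\sqrt m\,N^{\delta/2}$. Substitution in Eq. (10) yields

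$$T'(n)\lesssim N^{\delta/2}\big(m+n\,m^{-w'}\big)=O\big(n^{1/(1+w')}N^{\delta/2}\big). \tag{13}$$

The power of $q$ hidden in $\lesssim$ is independent of $\eta$. For small enough $\eta$, the hidden factor is $O(N^{\delta/2})$. Hence $H(w)$ implies $H(w')$.

The map $w\mapsto w'$ is continuous and nondecreasing, and it sends $[0,1/2]$ into itself. Its iterates from $0$ converge to its least fixed point, which is the smaller root of $2w^2-(h+2)w+1=0$:

$$w_*=\frac{2}{h+2+\sqrt{h^2+4h-4}},\qquad\frac1{1+w_*}=\tau_h. \tag{14}$$

For any fixed $\delta$, a constant number of rounds brings the exponent within $\delta/2$ of $\tau_h$. This completes the proof of Theorem 1. ∎

(iii) Complexity of the penalty graph

The procedure of Subsection 3.2 examines at most $\min(3k,4^j)$ squares of side $N/2^j$. Each is an instance of length $O(N/2^j)$. Up to a factor $N^\delta$, the total cost is

$$\sum_{j\ge0}\min(3k,4^j)\,(N/2^j)^\tau=O\big(k^{1-\tau/2}N^\tau\big), \tag{15}$$

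because the terms increase geometrically until $4^j\approx k$ and decrease geometrically afterwards. This completes the proof of Theorem 2. ∎

Table 1 compares the exponents for one closest pair. For $d\le2$, Eq. (1) gives $2/3$, the exponent of the lower bound.

**Table 1.** Exponents of $N$ for exact BCP, omitting $\delta$. Grover search has exponent $1$.

| $d$ | Quantum, Ref. [8] | This paper | Half the classical exponent of Ref. [5] |
|---|---|---|---|
| 3 | 0.8333 | 0.7735 | 0.6667 |
| 4 | 0.8750 | 0.7735 | 0.6667 |
| 6 | 0.9167 | 0.8202 | 0.7500 |
| 10 | 0.9500 | 0.8702 | 0.8333 |
| 20 | 0.9750 | 0.9221 | 0.9091 |
| large | $1-1/(2d)$ | $1-2/d+O(d^{-2})$ | $1-2/d+O(d^{-2})$ |

## 5. Conclusion

We have shown that, with read–write QRAM, quantum search and geometric divide and conquer can be combined in sublinear time. For exact marginal pairs in fixed dimension $d$, the resulting exponent is within $O(1/d^2)$ of half the classical divide-and-conquer exponent. The quantum algorithm uses the geometry only through Definition 1, so it applies to any relation with a splitter.

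The gap to the $\Omega(N^{2/3})$ lower bound remains open for $d\ge3$. If the three-dimensional method of Ref. [6] could be expressed as a splitter of order one, Theorem 1 would give the optimal exponent for $d=3$. Our constants depend strongly on $d$ and $\delta$, and we make no claim about practical input sizes.

## Appendix A: Proof of Lemma 1

We use two standard facts in fixed dimension.

(F1) Consider ranges defined by a fixed Boolean combination of linear inequalities with variable coefficients. Every multiset of $s$ points has a $(1/q)$-net of size $O(q\log q)$, meaning a subset that meets every range containing more than $s/q$ of the points. Such a net can be found deterministically with $s\,q^{O(1)}$ arithmetic operations.[17]

(F2) Given $s$ affine functions on a cube in $\mathbb R^d$, the cube can be triangulated into $O(s^{\lceil d/2\rceil})$ simplices, on each of which one of the functions is minimal. An arrangement of $s$ hyperplanes in a cube in $\mathbb R^{d+1}$ can be triangulated into $O(s^{d+1})$ simplices.[10,18] Bottom-vertex triangulation achieves both bounds in polynomial time, including for degenerate inputs. For our inputs, its vertices have $O(\log N)$ bits.

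(i) A one-sided step

Consider first $\phi\le\rho$, with $h=\lceil d/2\rceil$. Let $R$ and $B$ be the red and blue parts of $Z$, and fix a cube containing all possible vectors $p$. Suppose that $R\ne\emptyset$, and put $R_0=R$.

In phase $i$, compute a $(1/q)$-net of the points $(\alpha_r,p_r)$, $r\in R_i$, for open halfspaces. Apply (F2) to the functions $F_s(x)=\alpha_s+p_s\cdot x$ of the net records. Each simplex has a *site*, namely a net record $s$ whose function is minimal on it.

A red record $r$ *conflicts* with the simplex if $F_r<F_s$ at one of its vertices. At each vertex, this inequality defines an open halfspace containing no net point. Therefore each simplex conflicts with at most $(d+1)|R_i|/q$ records of $R_i$.

Assign each blue record $b$ to the first simplex containing $p_b$. For each simplex, partition the index range $[N]$ into as few intervals as possible, each containing at most $\lfloor|B|/q^h\rfloor+1$ of its records from $B$. A simplex together with one interval is a *piece*. There are $Q_i=\tilde O(q^h)$ pieces, and every possible blue record belongs to exactly one. A piece inherits the site and conflicts of its simplex.

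Call a red record *heavy* in phase $i$ if it conflicts with more than $2(d+1)Q_i/q$ pieces. Let $R_{i+1}$ consist of the heavy members of $R_i$. Markov's inequality gives $|R_{i+1}|\le|R_i|/2$. We stop when this set is empty, after $O(\log N)$ phases. Assign every possible red record to the first phase in which it is not heavy, or to the last phase if there is none.

For each piece of each phase, form a test accepting three kinds of records:

- the blue records of the piece;
- its site;
- the red records assigned to that phase that conflict with the piece.

These $\tilde O(q^h)$ tests have the following properties.

1. Each accepts $O(|R|/q+1)$ records of $R$ and $O(|B|/q^h+1)$ records of $B$.
2. Each blue record passes $O(\log N)$ tests. Each record of $R$, apart from the $\tilde O(q)$ net records, passes $\tilde O(q^{h-1})$ tests.
3. Property (S2) holds.

The first two follow from the construction. For the third, let $(r,b)$ be a match in $P\supseteq Z$. Take the piece containing $b$ in the phase assigned to $r$, and let $s$ be its site. If $F_r(p_b)<F_s(p_b)$, then the affine function $F_r-F_s$ is negative at some vertex, so the test accepts $(r,b)$. Otherwise $\phi(s,b)\le\phi(r,b)\le\rho$, and the test accepts the match $(s,b)$ in $P$.

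If $R=\emptyset$, we divide the blue records by index intervals alone and let every test accept all red records. The three properties still hold.

(ii) Combining two steps

For each test above, apply the one-sided step with the colors exchanged to the records of $Z$ that it accepts. Take the conjunction of the first test with each resulting second test. This gives $\tilde O(q^{2h})$ tests.

Each color shrinks by a factor of order $q$ in one step and $q^h$ in the other, which gives (S1). Applying property 3 twice gives (S2). A record of $Z$ that belongs to none of the nets passes $\tilde O(q^{h-1})$ conjunctions, which gives (S3). The time and description bounds follow from (F1) and (F2).

(iii) The incidence relation

For $\phi=0$, regard blue records as points $(\alpha_b,p_b)\in\mathbb R^{d+1}$ and red records as hyperplanes. The hyperplanes meeting a relatively open simplex form a range covered by (F1), since this property depends only on their signs at its vertices. In each phase, take a net for these ranges and triangulate its arrangement.

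Use the relatively open simplices of all dimensions as cells. There are $\tilde O(q^{d+1})$ of them. If a cell lies in a net hyperplane, make that hyperplane its site and give the cell no conflicts. Every blue record in the cell then matches the site. Otherwise, give the cell no site and let its conflicts be the hyperplanes meeting it. No net hyperplane meets it, so at most $|R_i|/q$ members of $R_i$ do. Every match whose blue member lies in this cell involves a conflicting hyperplane.

The rest of the construction is unchanged, with $h=d+1$. ∎

## Appendix B: Proof of Lemma 3

Let $V|a\rangle=|a\rangle|D(a)\rangle$, and let $\Pi_t$ project the register $a_t$ onto the uniform state. Subtract $D_t(a_t)$, apply $2\Pi_t-I$, and add $D_t(a_t)$ back. After the subtraction, the counters do not depend on $a_t$. The procedure therefore implements $V(2\Pi_t-I)V^\dagger$ on the range of $V$. It takes time $\tilde O(U)$, also with $t$ in superposition.

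The projectors $\Pi_t$ commute. On each joint eigenspace, the procedure is a phase oracle for a string $z\in\{0,1\}^m$, where $1-z_t$ is the eigenvalue of $\Pi_t$. The eigenspace with $z=0$ corresponds exactly to $|\Omega\rangle$. Computing $\bigvee_tz_t$ cleanly into a phase thus implements the reflection about $|\Omega\rangle$ in time $\tilde O(\sqrt m\,U)$. Errors on different eigenspaces are orthogonal, so the error is negligible on the whole range of $V$.

Write $\Pr[\chi=1]=\sin^2\theta$, with $0\le\theta\le\pi/2$. Multiply this reflection by the phase $(-1)^{\chi(a)}$. The state $|\Omega\rangle$ is a combination of eigenvectors of the product with eigenphases $\pm2\theta$.[16]

Either $\theta=0$ or $\theta\ge\sqrt\epsilon$. Phase estimation with $O(\epsilon^{-1/2})$ steps, repeated $O(\log^2N)$ times on the same registers, distinguishes these cases with negligible error. Both eigenvectors give the same answer. Copying the answer and reversing the computation therefore restores $|\Omega\rangle$. ∎

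## Appendix C: Proof of Lemma 4

Since $K$ is bounded and $m_j\ge1$, induction using (S1) gives $|Z\cap P_v|=O(m_j)$ at depth $j$. For a nonleaf node, let $E_v$ consist of the records of $P_v$ that pass more than $\mu_0$ of its tests. By (S3), $|Z\cap E_v|\lesssim1$.

The sets $P_v$ and $E_v$ depend on $Z$, so we need a uniform sampling bound. Each is specified by the tests on the path to $v$ and the tests at $v$. Such a description has at most $\lambda\lesssim1$ bits. For any fixed set $F$ of input records, $|Z\cap F|$ is a sum of independent indicators with mean $|F|/\ell$. Hence

$$\Pr\left[|Z\cap F|\le\frac{|F|}{2\ell}\right]\le e^{-|F|/(8\ell)}. \tag{C1}$$

A union bound over all descriptions shows that, with probability at least $1-1/N$, every set so described satisfies

$$|F|/\ell\le2|Z\cap F|+O(\lambda+\log N). \tag{C2}$$

In particular, $|P_v|/\ell\lesssim m_j$ and $|E_v|/\ell\lesssim1$ for all nodes.

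The tree does not depend on the grouping. A random group has expected size $\tilde O(q^{h+1})$. A record of $P_v\setminus E_v$ passes, in expectation, at most $\mu_0/q^{h-1}=\tilde O(1)$ tests in a given random group. There are only $\mathrm{poly}(N)$ choices of node, record and group. Chernoff bounds therefore give, with probability $1-o(1)$, the group sizes in (a) and a bound $\mu=\tilde O(1)$ on all these counts. Taking $\mu\ge1$ also covers the singleton groups. Thus only records of $E_v$ can be stopped at $v$.

Finally, fix $Z$ and the grouping, and choose $a$ uniformly. The number $X$ of picked records in $P_v$, or in $E_v$, is again a sum of independent indicators. It satisfies $\Pr[X\ge s]\le2^{-s}$ whenever $s\ge6\,\mathbb EX$. Take $S_j$ and $S_*$ to be six times the respective bounds on the means, plus $q+2$, increasing $S_j$ if needed to bound $|Z\cap P_v|$. The probability that $a$ is not typical is at most $\mathrm{poly}(N)\,2^{-q}$, which is negligible. ∎
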